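# Model Monotonicity from Additivity and One Small Market: How Short Can the Proof Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising auctions rank bidders using predicted conversion probabilities, and a platform can sharpen these predictions by splitting its clusters of users. Badanidiyuru (2026) proved that splitting never lowers first-price revenue for target-CPA bidders without budgets, and classified the effect on revenue and welfare in eight settings. We give a shorter proof of both the revenue theorem and the whole classification. Once bids are totalled over clusters, the revenue theorem takes two sentences and needs no convexity. All nine negative claims, originally obtained from four separate numerical instances, follow from one $2\times3$ table of single-digit integers. The same table gives exact Nash equilibria in the two settings where the original proof compares only designated bid profiles.

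## 1. Introduction

An advertising platform predicts how likely each user is to convert, autobidders turn the predictions into bids, and an auction turns the bids into allocations and payments. A change to the prediction model therefore reaches revenue and welfare through both the auction and the bidders' response.

### 1.1 Motivation and Central Question

Badanidiyuru (2026) calls a metric *monotone* if refining a calibrated model cannot decrease it. That paper's main result is a classification with six positive and nine negative entries (Table 1), headed by revenue monotonicity of the first-price auction. Its proof uses a weighted calibration identity, Jensen's inequality in several variables, a lifting of linear programming solutions, and four numerical instances. We ask: *how much of this does the classification need?*

### 1.2 Our Contributions

**Positive Results from Additivity.** We record a bidder's total value for a cluster instead of its average. Totals add when a cluster is split, and this alone gives the positive entries. The cluster weights, Jensen's inequality and the lifting calculation all drop out.

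**Negative Results from One Market.** One pair of models on three users gives every negative entry. All bid totals and payments are integers, so the examples can be checked by eye.

**Exact Equilibria.** For MAX-CPA bidders in first-price auctions, the original counterexample uses a profile that is not an equilibrium, and an equilibrium treatment is listed as an open problem. Our counterexample uses exact pure Nash equilibria. A variant works for every choice of pure equilibria (Appendix A).

## 2. Related Work

Our proofs use no external results, but several of their ideas are old.

**Value of Information.** A better-informed decision maker can always repeat the choices of a less-informed one (Blackwell, 1953; Good, 1967). Our positive proofs apply this principle directly. It also underlies the Jensen and lifting arguments of Badanidiyuru (2026).

**Prediction Models in Advertising.** Sundararajan and Talgam-Cohen (2013) study refinement of partition-based predictions. They show that a mechanism optimizing a combination of welfare and revenue benefits from it, and note that second-price revenue can fall. For the latter effect, see also Emek et al. (2014) and Hummel and McAfee (2016).

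**First-Price Auctions and Pacing.** The profiles in our budgeted tCPA example are first-price pacing equilibria in the sense of Conitzer et al. (2022). Filos-Ratsikas et al. (2026) study Nash equilibria when utility maximizers choose multipliers. Kroll et al. (2026) prove an inefficiency bound with a three-bidder construction in which, as in ours, one bidder wins items at price zero. Our MAX-CPA example combines two familiar devices: Bertrand competition between identical bidders, and demand reduction (Ausubel et al., 2014).

**Positioning.** The classification is due to Badanidiyuru (2026), and we know of no other proof of it. Our tCPA examples use the same economic effects as that paper's. On the positive side we remove steps from an argument that was already short, and claim no new principle. The larger saving is the common counterexample.

## 3. Model Definition and Problem Setting

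### 3.1 Prediction Models and Refinement

There are bidders $1,\dots,n$ and a finite set $\mathcal U$ of users, with one impression per user. Bidder $i$ has value $v_i$ per conversion and conversion probability $p_i(u)$ on user $u$.

A *model* $\mathcal M$ is a partition of $\mathcal U$ into clusters. On a cluster $C$ it predicts $p_{i,C}=\frac1{|C|}\sum_{u\in C}p_i(u)$. We say $\mathcal M_A$ *refines* $\mathcal M_B$, written $\mathcal M_A\succeq\mathcal M_B$, if each cluster of $\mathcal M_B$ is a union of clusters of $\mathcal M_A$.

Bidder $i$'s *value* for a set $S$ of users is
$$a_i(S)=\sum_{u\in S}v_i\,p_i(u).$$
It is additive in $S$ and does not depend on the model.

### 3.2 Evaluation Metrics

*Revenue* is the sum of all payments. If bidder $i$ wins the set $S_i$, then *welfare* is $\sum_i a_i(S_i)$. When bidders have budgets $B_i\in(0,\infty]$, *liquid welfare* is $\sum_i\min\{B_i,a_i(S_i)\}$.

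## 4. Auction Mechanisms and Bidder Models

### 4.1 Bidder Models and Uniform Bidding

A *tCPA* (target cost per acquisition) bidder maximizes conversions while paying at most $t_i$ per conversion on average. As in the original, $v_i=t_i$, so the constraint says that total payment is at most total value. A *MAX-CPA* bidder maximizes value minus payment. A budget, if present, caps total payment.

Bidder $i$ chooses a multiplier $\mu_i\ge0$ and bids $\mu_iv_ip_{i,C}$ on each user of $C$. These bids total $\mu_i\,a_i(C)$, which we call its *bid on $C$*.

### 4.2 Auction Formats

Each impression goes to the highest bidder, with ties going to the lowest index. The winner pays its own bid in the *first-price auction* (FPA). It pays the highest competing bid in the *second-price auction* (SPA), which is VCG for a single impression. All users in a cluster attract the same bids, so we may treat each cluster as one item with bids $\mu_ia_i(C)$.

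The *LP benchmark* chooses shares $x_{i,C}\ge0$ with $\sum_ix_{i,C}\le1$. Writing $q_i=\sum_C|C|\,x_{i,C}\,p_{i,C}$ for bidder $i$'s conversions, it solves
$$\max\ \sum_iv_iq_i\qquad\text{subject to}\qquad c_iq_i\le B_i\ \text{ for all }i,$$
where the $c_i$ are fixed constants. (The original uses $|C|/|\mathcal U|$ in place of $|C|$, which only changes units.) The optimum is the benchmark's welfare. For tCPA bidders it is also the *surrogate revenue* $\sum_it_iq_i$. For the standard choice $c_i=v_i$, it equals liquid welfare.

### 4.3 Equilibrium Concept

An *equilibrium* is a profile in which each bidder's multiplier is optimal, given the others, among those meeting its constraints. We follow the original conventions for selecting outcomes.

- Without budgets, tCPA bidders in FPA and MAX-CPA bidders in SPA use $\mu_i=1$.
- In the other tCPA auctions, a counterexample gives one equilibrium per model, with a binding constraint for every bidder.
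- For MAX-CPA bidders in FPA, the original allows any designated feasible profile. We require an equilibrium.

**Lemma 4.1 (Best Responses).** *A bidder that meets its constraints is playing a best response in each of these cases.*

*(a) It is a tCPA bidder in FPA, and it has $\mu_i=1$ or spends its whole budget.*

*(b) It is a tCPA bidder in SPA, its payment equals its value, and on each cluster it loses the winning bid exceeds its value.*

*(c) It is a MAX-CPA bidder in SPA with $\mu_i=1$.*

*Proof.* Lowering a multiplier wins no new cluster, so in (a) and (b) only increases matter. In (a), payment is $\mu_i$ times value, so an increase that gains conversions breaks the target or the budget. In (b), clusters already won keep their prices and each new one costs more than its value, which breaks the target. In (c), the bidder already wins every cluster priced below its value and none priced above. ∎

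## 5. Main Results

### 5.1 Summary of Results

**Main Theorem** (Badanidiyuru, 2026). *Monotonicity under refinement holds and fails as shown in Table 1.*

**Table 1.** ✓: refinement never decreases the metric. ×: it strictly decreases the metric in some instance. With budgets, welfare means liquid welfare. LP revenue is surrogate revenue, defined only for tCPA bidders.

| Bidders | Format | Revenue | Welfare | Original result | Theorem here |
|---|---|:-:|:-:|---|---|
| tCPA | FPA | ✓ | ✓ | 5.1, 5.3 | 5.1 |
| tCPA | SPA | × | × | 5.8 | 5.4(I) |
| tCPA, budgets | FPA | × | × | 5.10, App. B.2 | 5.4(III) |
| tCPA, budgets | LP | ✓ | ✓ | 5.11 | 5.3 |
| MAX-CPA | FPA | × | × | 5.13 | 5.4(IV) |
| MAX-CPA | SPA | × | ✓ | 5.9, 5.5 | 5.4(II), 5.2 |
| MAX-CPA, budgets | FPA | × | × | 5.13, 5.14 | 5.4(IV) |
| MAX-CPA, budgets | LP | n/a | ✓ | 5.11 | 5.3 |

### 5.2 Positive Results: Monotonicity Guarantees

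**Theorem 5.1 (FPA with tCPA Bidders).** *For tCPA bidders without budgets using $\mu_i=1$ in FPA, refinement decreases neither revenue nor welfare.*

*Proof.* Let bidder $j$ win the coarse cluster $C$, paying $a_j(C)$. Each fine cluster $D\subseteq C$ sells for at least $j$'s bid $a_j(D)$, and these bids add up to $a_j(C)$, so the revenue from $C$ does not fall.

Every winner pays its value, so welfare equals revenue. ∎

**Theorem 5.2 (VCG with MAX-CPA Bidders).** *For MAX-CPA bidders without budgets using $\mu_i=1$ in SPA, refinement does not decrease welfare.*

*Proof.* The bids are those of Theorem 5.1, hence so are the winners and the welfare. ∎

**Theorem 5.3 (LP Benchmark).** *Refinement does not decrease the LP optimum.*

*Proof.* Put $x_i(u)=x_{i,C}$ for $u\in C$, so that $q_i=\sum_ux_i(u)p_i(u)$. The model now enters the program only through the requirement that $x$ be constant on each cluster. Refinement relaxes this requirement. ∎

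### 5.3 Negative Results: Non-Monotonicity

**Theorem 5.4.** *In each setting below there are models $\mathcal M_A\succeq\mathcal M_B$, and an equilibrium for each, such that the listed metrics are strictly smaller under $\mathcal M_A$.*

*(I) tCPA bidders in SPA: revenue and welfare.*

*(II) MAX-CPA bidders in SPA, with $\mu_i=1$: revenue.*

*(III) tCPA bidders with budgets in FPA: revenue and liquid welfare.*

*(IV) MAX-CPA bidders in FPA: revenue and welfare without budgets, and revenue and liquid welfare with budgets.*

*In (I) and (III), every bidder has a binding constraint under both models.*

The proof is in Section 6.

### 5.4 Discussion

The proof of Theorem 5.1 uses two facts: a cluster sells for at least every bid on it, and the old winner keeps its multiplier. Second-price payments remove the first fact. Budget pacing and bid shading remove the second. Theorem 5.4 shows that either loss can break revenue monotonicity.

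## 6. Counterexamples

**The Market.** Take three users and two bidders, with $v_1=v_2=10$, $p_1=(0.5,0.1,0.3)$ and $p_2=(0,0.3,0.6)$. The values are:

| | $u_1$ | $u_2$ | $u_3$ |
|---|:-:|:-:|:-:|
| Bidder 1 | 5 | 1 | 3 |
| Bidder 2 | 0 | 3 | 6 |

The fine model $\mathcal M_A$ separates all users. The coarse model $\mathcal M_B$ has clusters $\{u_1,u_2\}$ and $\{u_3\}$, worth $(6,3)$ to bidder 1 and $(3,6)$ to bidder 2.

In (III), set $B_1=\infty$ and $B_2=6$. In (IV), raise $v_1$ to $50$, so that bidder 1's values are $(25,5,15)$, and add a bidder 3 identical to bidder 2.

**Table 2.** Bids are listed by cluster, with winning bids in bold. In (III), welfare is liquid welfare. In (IV), bidder 3 bids as bidder 2 does and loses the ties.

| Case | Model | Multipliers | Bidder 1's bids | Bidder 2's bids | Revenue | Welfare |
|---|---|---|---|---|:-:|:-:|
| (I) | coarse | $2,\ 2$ | **12**, 6 | 6, **12** | 12 | 12 |
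| | fine | $3,\ 4/3$ | **15**, 3, **9** | 0, **4**, 8 | 11 | 11 |
| (II) | coarse | $1,\ 1$ | **6**, 3 | 3, **6** | 6 | 12 |
| | fine | $1,\ 1$ | **5**, 1, 3 | 0, **3**, **6** | 4 | 14 |
| (III) | coarse | $1,\ 1$ | **6**, 3 | 3, **6** | 12 | 12 |
| | fine | $1,\ 2/3$ | **5**, 1, 3 | 0, **2**, **4** | 11 | 11 |
| (IV) | coarse | $2/5,\ 1,\ 1$ | **12**, **6** | 3, 6 | 18 | 45 |
| | fine | $0,\ 1,\ 1$ | **0**, 0, 0 | 0, **3**, **6** | 9 | 34 |

*Proof of Theorem 5.4.* Table 2 shows the required decreases. It remains to check that its rows are equilibria.

**(I)** The bidders pay $6$ and $6$ in the coarse model, and $8$ and $3$ in the fine model. Each payment equals the value won. On every cluster, the winning bid exceeds the loser's bid, which is at least the loser's value. Lemma 4.1(b) applies.

**(II)** Lemma 4.1(c) applies.

**(III)** In both models, bidder 1 has multiplier $1$, so its target binds. Bidder 2 has multiplier at most $1$ and spends exactly $6$. Lemma 4.1(a) applies.

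**(IV)** Bidders 2 and 3 have utility zero. Neither can do better, since its twin bids its full value on every cluster.

Bidder 1's utility is $1-\mu_1$ times the value it wins. It therefore suffices to compare the least multipliers that win each attainable nonempty set.

- In the coarse model, $\mu_1=\frac1{10},\frac25$ win values $30,45$ and give utilities $27,27$. So $\mu_1=\frac25$ is optimal.
- In the fine model, $\mu_1=0,\frac25,\frac35$ win values $25,40,45$ and give utilities $25,24,18$. So $\mu_1=0$ is optimal.

For the version with budgets, give each bidder a budget of $45$. Both profiles stay feasible, no new deviation appears, and liquid welfare equals welfare. ∎

Theorems 5.1–5.4 cover every entry of Table 1, which proves the Main Theorem.

## 7. Conclusion

**Summary.** The positive entries of the classification hold because the value of a cluster is the sum of the values of its parts. The negative entries all appear when one two-user cluster is split in a three-user market.

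**Implications.** Each failure occurs at an exact equilibrium, so none is an artifact of bidders failing to optimize. The examples do not indicate how often such failures arise in deployed systems.

## Impact Statement

This note simplifies the proof of a theoretical result and proposes no new system. Its small example may be useful for teaching and for testing auction simulators.

## Appendix A. Counterexample Details: Equilibrium Selection

This appendix is not needed for the Main Theorem. In case (IV), bidder 1 has two best responses in the coarse model. A slightly larger value removes this indifference, and the conclusion then holds for all pure equilibria.

**Proposition A.1.** *In case (IV) without budgets, take $v_1=52$. Both models have pure equilibria. Every coarse equilibrium has revenue at least $18$ and welfare $46.8$. Every fine equilibrium has revenue $9$ and welfare $35$.*

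*Proof.* Bidder 1's values are now $(26,\,5.2,\,15.6)$. Let $m=\max\{\mu_2,\mu_3\}$. If $m=1$, the utilities compared in Section 6 become $28.2,\ 28.8$ in the coarse model and $26,\ 25.6,\ 19.8$ in the fine model. So the bids in Table 2 are bidder 1's unique best responses, and they still give equilibria. Now take any equilibrium.

*Suppose one of the twins wins a cluster.* Its bid there is positive, and the other twin wins nothing. If $m>1$, the winning twin has negative utility and would prefer multiplier $0$. If $m<1$, the other twin profits from any multiplier in $(m,1)$. Hence $m=1$, and bidder 1 bids as in Table 2. In the coarse model bidder 1 then wins everything, a contradiction. In the fine model, revenue is $9$ and welfare is $26+9=35$.

*Suppose bidder 1 wins everything.* Its bid on each cluster $C$ is at least $a_2(C)$, since otherwise bidder 2 would profit from a multiplier just below $1$. So bidder 1 pays at least $18$ in the coarse model, where welfare is $46.8$. In the fine model it pays at least $27$ and has utility at most $19.8$. This is impossible, because $\mu_1=0$ always secures $u_1$ and utility at least $26$. ∎

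**Remark A.2 (The Third Bidder).** Deleting bidder 3 leaves the outcomes in Table 2 unchanged. The original claim about designated profiles therefore needs neither that bidder nor the equilibrium check.

For a welfare loss in pure equilibrium, a third bidder is necessary under lowest-index tie-breaking. With two bidders, every win by bidder 2 is strict, so it could lower its multiplier slightly and pay less. Thus bidder 1 wins everything in any pure equilibrium, and welfare does not depend on the model.
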